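# A Strict Width Hierarchy for Geodesically Convex Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A standard way to construct a g-convex function of a real positive definite $p\times p$ matrix $Q$ is to form sums of terms $H(Q\otimes\cdots\otimes Q^{-1})H^T$ and pass them to a nondecreasing g-convex function. We call the largest matrix size of these sums the width. Their number, their degrees and the outer function are unrestricted. Quadratic forms, log-determinants and their Kronecker extensions have width one, while width $p$ approximates every real valued g-convex function. We prove that width $k+1$ is strictly stronger than width $k$ whenever $2\le k<p$. For an explicit 1-Lipschitz function and all large $R$, every approximation of width $k$ errs by order $R$ on the matrices with eigenvalues in $[e^{-R},e^R]$. A constant does as well, up to a factor depending on $k$. Hence no finite library of scalar valued atoms makes this construction universal in all dimensions.**

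*Index Terms*—**Approximation lower bounds, disciplined programming, geodesic convexity, Kronecker products, regularization.**

## I. INTRODUCTION

Geodesic convexity (g-convexity) explains why several non-convex covariance estimation problems can be solved globally. In practice it is seldom checked from the definition. One starts with a few functions known to be g-convex, called atoms, and combines them by rules that preserve the property. It is natural to ask how much such rules can express.

For positive scalars, they express everything in the limit. Calafiore, Gaubert and Possieri showed that scaled log-sum-exp functions approximate every continuous convex function on a compact convex set [4]. Wiesel carried the ingredients of log-sum-exp over to matrices [1, Lemmas 1–3]. He proved that $h^TQ^{\pm1}h$ and $\log|\sum_iH_iQ^{\pm1}H_i^T|$ are g-convex, and that Kronecker products preserve g-convexity. Spectral functions and monotone compositions were added later [2], [5]. Cheng, Dixit and Weber organized such results into a software library, and noted that a missing function can always be added as a new atom [3].

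We show that no finite number of scalar valued atoms completes the rules of [1], even approximately. We admit *all* nondecreasing g-convex functions of any number of matrices of size at most $k$. Their arguments may be sums of congruences of Kronecker products of $Q^{\pm1}$, of any degree. For $2\le k<p$, we exhibit a Lipschitz g-convex function that these models approximate, on large balls, only a constant factor better than a constant does. The threshold is exact, since this function can be written with arguments of size $k+1$.

The proof rests on an averaging inequality. On a copy of hyperbolic space inside the positive definite cone, each such model is bounded above by an average of its values at distant points. All of these points lie on one side of a hyperplane, yet the bound holds far into the other side. General g-convex functions obey no such inequality.

The closest earlier results we know come from complex analysis. Loeb and Fels studied invariant plurisubharmonicity on complex groups, which is a stronger property than g-convexity [6], [7]. That distinction concerns Hermitian matrices, and does not survive the addition of arbitrary g-convex atoms. Hyperbolic subspaces of the positive definite cone were used for oracle lower bounds by Criscitiello and Boumal [8]. Our Wronskian estimate follows a classical method of Cartan [13].

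Section II defines width. Section III introduces the hyperbolic model and derives the averaging inequality. Section IV proves the lower bound, and Section V gives its consequence for regularization. Section VI discusses the scope of the results. The main technical lemma is proved in the Appendix.

We write $\mathbb S_{++}^p$ for the real positive definite matrices of size $p$, $\preceq$ for the semidefinite order, $|A|$ for the determinant and $\|\cdot\|$ for the Euclidean or operator norm. Geodesics are $A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$, taken componentwise on tuples. We put
$$\gamma(A,B)=\min\{t\ge0:A\preceq e^tB\},\qquad \delta(A,B)=\max\{\gamma(A,B),\gamma(A^{-1},B^{-1})\}.$$
Lipschitz constants refer to the Thompson metric $\delta$. Its ball around $I$ is $\mathbb B_R=\{Q:e^{-R}I\preceq Q\preceq e^RI\}$. The letter $C$ denotes constants that depend only on $k$ and may change between occurrences.

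## II. WIDTH

### A. Kronecker Polynomials

The operation $\#_t$ is monotone in both arguments and satisfies $(aA)\#_t(bB)=a^{1-t}b^t(A\#_tB)$. It commutes with inversion, invertible congruences and Kronecker products. In particular, $\gamma$ and $\delta$ are jointly g-convex.

We use two further standard results. The first is Jensen's operator inequality [9]. If $A_j\succ0$ and the rectangular matrices $S_j$ satisfy $\sum_jS_jS_j^T=I$, then
$$\psi\Big(\sum_jS_jA_jS_j^T\Big)\succeq\sum_jS_j\psi(A_j)S_j^T \tag{1}$$
for $\psi(x)=\log x$ and for $\psi(x)=x^\tau$ with $0<\tau<1$. These functions are also operator monotone.

The second is the existence of subgradients on Hadamard manifolds [10]. If $\phi$ is real valued and jointly g-convex, then at every $(N_1,\dots,N_r)$ there are symmetric $G_l$ such that, for all $A_l\succ0$,
$$\phi(A_1,\dots,A_r)\ge\phi(N_1,\dots,N_r)+\sum_l\operatorname{Tr}\big\{G_l\log(N_l^{-1/2}A_lN_l^{-1/2})\big\}. \tag{2}$$
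If $\phi$ is nondecreasing, then $G_l\succeq0$. To see this, change only the $l$th argument, to $N_l^{1/2}e^{-vv^T}N_l^{1/2}$.

*Definition 1:* A Kronecker polynomial of size $m$ is a finite sum
$$M(Q)=\sum_iH_i\big(Q^{\otimes a_i}\otimes(Q^{-1})^{\otimes b_i}\big)H_i^T, \tag{3}$$
where $a_i,b_i\ge0$ are integers and the columns of the real matrices $H_i$ together span $\mathbb R^m$.

This class contains the positive definite constants. It is closed under sums, full rank congruences, and Kronecker and Hadamard products. Every member satisfies $M(A\#_tB)\preceq M(A)\#_tM(B)$, by [2, Theorem 8].

*Definition 2:* A function has width $k$ if it can be written as
$$g(Q)=\phi\big(M_1(Q),\dots,M_r(Q)\big), \tag{4}$$
where the $M_l$ are Kronecker polynomials of size at most $k$, and $\phi$ is real valued, jointly g-convex and nondecreasing in every argument. We denote by $\mathcal W_k$ the closure of these functions in the topology of pointwise convergence, with values in $(-\infty,\infty]$.

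All functions in $\mathcal W_k$ are g-convex. The class is closed under sums, positive multiples and arbitrary suprema. Applying a nondecreasing convex function to finitely many real valued members also gives a member. Indeed, the finite operations can be absorbed into $\phi$, and a supremum is a limit of finite maxima.

### B. Width One

Width does not limit the size of determinants or eigenvalue problems. The familiar constructions already belong to the lowest level.

*Proposition 1:* Let $M$ be a Kronecker polynomial of any size $m$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Then $h^TMh$ and $\log|M|$ have width one. If $\psi:\mathbb R^m\to\mathbb R$ is convex and symmetric, then $\psi(\log\lambda)\in\mathcal W_1$, provided that $\psi$ is nondecreasing or $M^{-1}$ is also a Kronecker polynomial.

*Proof:* For $h\ne0$, the function $h^TM^{\otimes j}h$ is a Kronecker polynomial of size one. Moreover,
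$$s_j:=\sum_{i\le j}\log\lambda_i=\sup_h\log h^TM^{\otimes j}h,$$
where $h$ runs over the antisymmetric unit tensors. For $j=m$ a single $h$ suffices.

By convexity and symmetry, $\psi(\log\lambda)$ is a supremum of functions $b+\sum_ia_i\log\lambda_i$ with $a_1\ge\dots\ge a_m$. Each of these equals $b+\sum_{j<m}(a_j-a_{j+1})s_j+a_ms_m$. If $\psi$ is nondecreasing, then $a_m\ge0$. Otherwise, use $-s_m=\log|M^{-1}|$. ∎

Thus $\mathcal W_1$ contains the functions of $Q$ obtained from [1, Lemmas 1–3]. It also contains Tyler's objective, Schatten norms, the condition number and the Riemannian distance to a fixed target.

### C. Width $p$

*Proposition 2:* Every Lipschitz g-convex function on $\mathbb S_{++}^p$ has width $p$. Every real valued g-convex function belongs to $\mathcal W_p$.

*Proof:* After scaling, let $f$ be 1-Lipschitz, and put
$$\phi_f(A,B)=\inf_{P\succ0}\big[f(P)+\max\{\gamma(A,P),\gamma(B,P^{-1})\}\big]. \tag{5}$$
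The maximum is at least $\delta(A,P)-\gamma(A^{-1},B)$, so $\phi_f$ is finite. It is nondecreasing, and it is jointly g-convex as a partial infimum of a jointly g-convex function. Finally, $\phi_f(Q,Q^{-1})=f(Q)$.

For general $f$, consider $f_L(Q)=\inf_P[f(P)+L\delta(Q,P)]$. By (2), for each $Q$ we have $f_L(Q)=f(Q)$ once $L$ is large. For large $L$, the function $f_L$ is finite, Lipschitz and g-convex. ∎

## III. HYPERBOLIC MODEL

Fix $k\ge2$. In this section matrices have size $k+1$, with coordinates numbered $0,\dots,k$. For a unit vector $\xi\in\mathbb R^k$ and $t\ge0$, let
$$X_\xi=\begin{bmatrix}0&\xi^T\\ \xi&0\end{bmatrix},\qquad Q(t,\xi)=e^{tX_\xi}=\begin{bmatrix}\cosh t&\xi^T\sinh t\\ \xi\sinh t&I+(\cosh t-1)\xi\xi^T\end{bmatrix}. \tag{6}$$
This covariance describes a reference channel that is correlated with one direction $\xi$ of an array. Denote the set of these matrices by $\mathbb H$, and put $\mathbb H_+=\{Q\in\mathbb H:Q_{01}\ge0\}$.

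Let $J=\operatorname{diag}\{1,-1,\dots,-1\}$. Then
$$Q(t,\xi)=2xx^T-J,\qquad x=\big(\cosh(t/2),\ \xi\sinh(t/2)\big), \tag{7}$$
which identifies $\mathbb H$ with the upper sheet of the hyperboloid $x^TJx=1$. Let $\mathcal G$ be the identity component of the group $\{U:UJU^T=J\}$. It contains $\mathbb H$ and acts transitively on it by congruence.

The geodesics from $I$ are the rays (6). By transitivity, the geodesic between any two points of $\mathbb H$ stays in $\mathbb H$. It traces the arc of the hyperboloid in the positive cone spanned by its endpoints. Since $Q_{01}=2x_0x_1$, the set $\mathbb H_+$ is g-convex.

The group $\mathcal G$ is closed under transposition. Each representation $U\mapsto U^{\otimes a}$ therefore splits into mutually orthogonal real irreducible representations, which we call *components*. In an orthonormal basis, a component $\rho$ satisfies $\rho(U^T)=\rho(U)^T$. We write $\rho(e^Y)=e^{\widehat Y}$ for its action on the Lie algebra.

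The matrices $\widehat X_\xi$ are symmetric, have integer eigenvalues, and are conjugate to one another by rotations. Their largest eigenvalue $D$ is the *degree* of $\rho$. Since $X_{-\xi}=-X_\xi$, their spectrum lies in $[-D,D]$. For $A,B\in\mathbb H$ we can write $B=A^{1/2}Q(t,\xi)A^{1/2}$ with $t=\delta(A,B)$. Hence
$$\rho(B)\preceq e^{D\delta(A,B)}\rho(A). \tag{8}$$

The next lemma says that a compression to at most $k$ dimensions grows on average in every direction. The rate is uniform over all components.

*Lemma 1:* There are $c\in(0,1]$ and $R_0$, depending only on $k$, with the following property. For every $R\ge R_0$ there are finitely many $B_i\in\mathbb H_+\cap\mathbb B_R$ and weights $\mu_i>0$ with sum one such that
$$\sum_i\mu_i\log\big(H\rho(B_i)H^T\big)\succeq cRD\,I \tag{9}$$
for every component $\rho$, of any degree $D$, and every $H$ with at most $k$ rows and $HH^T=I$.

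The proof is in the Appendix. The statement fails for $k+1$ rows: with $\rho(Q)=Q$ and $H=I$, the left side of (9) has trace zero.

*Theorem 1:* Let $k\ge2$ and $R\ge R_0$. Every $g\in\mathcal W_k$ on $\mathbb S_{++}^{k+1}$ satisfies
$$g(A)\le\sum_i\mu_ig(B_i)\qquad\text{for all }A\in\mathbb H\cap\mathbb B_{cR}. \tag{10}$$

*Proof:* The inequality involves finitely many points and survives pointwise limits. We may therefore assume (4).

Let $M$ be one of the arguments in (4). On $\mathbb H$ we have $Q^{-1}=JQJ$, so only positive tensor powers are needed. Splitting them into components gives $M(Q)=\sum_jK_j\rho_j(Q)K_j^T$ on $\mathbb H$, with $K_j\ne0$. Factor $K_j=T_jH_j$, where $H_j$ has orthonormal rows, $\operatorname{rank}K_j\le k$ in number. Let $D_j$ be the degree of $\rho_j$, and define
$$N=\sum_je^{cRD_j}T_jT_j^T,\qquad S_j=e^{cRD_j/2}N^{-1/2}T_j.$$
Here $N\succeq M(I)\succ0$ and $\sum_jS_jS_j^T=I$. By (8),
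$$M(A)\preceq N. \tag{11}$$
By (1),
$$\log\big(N^{-1/2}M(B_i)N^{-1/2}\big)\succeq\sum_jS_j\Big[\log\big(H_j\rho_j(B_i)H_j^T\big)-cRD_jI\Big]S_j^T.$$
Averaging and applying Lemma 1 gives
$$\sum_i\mu_i\log\big(N^{-1/2}M(B_i)N^{-1/2}\big)\succeq0. \tag{12}$$

Construct $N_l$ in this way for each $M_l$. Monotonicity and (11) give $g(A)\le\phi(N_1,\dots,N_r)$. Inequalities (2) and (12), together with $G_l\succeq0$, give $\phi(N_1,\dots,N_r)\le\sum_i\mu_ig(B_i)$. ∎

## IV. LOWER BOUND

On $\mathbb S_{++}^{k+1}$, consider
$$f(Q)=\inf_{P\in\mathbb H_+}\delta(Q,P).$$
This function is 1-Lipschitz. It is g-convex because $\delta$ is jointly g-convex and $\mathbb H_+$ is a g-convex set. For $p>k$, extend it to $\mathbb S_{++}^p$ by
$$F(Q)=\phi_f\big([Q],[Q^{-1}]\big), \tag{13}$$
where $[\cdot]$ is the leading block of size $k+1$ and $\phi_f$ is given by (5).

*Theorem 2:* Let $2\le k<p$. The function $F$ is g-convex, is 1-Lipschitz and has width $k+1$. For all $R\ge R_0$,
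$$\frac{cR}{2}\le\inf_{g\in\mathcal W_k}\ \sup_{Q\in\mathbb B_R}|F(Q)-g(Q)|\le\frac R2, \tag{14}$$
where $c>0$ and $R_0$ depend only on $k$. In particular, for $p\ge3$,
$$\mathcal W_2\subsetneq\mathcal W_3\subsetneq\dots\subsetneq\mathcal W_p .$$

*Proof:* Formula (13) has the form (4) with arguments of size $k+1$. The Lipschitz bound follows from monotonicity and from $\phi_f(e^tA,e^tB)\le\phi_f(A,B)+t$ for $t\ge0$. Since $F\ge0$ and $F(I)=0$, the constant $R/2$ gives the upper bound.

For the lower bound, restrict to block diagonal matrices $Q\oplus I$ with $Q\in\mathbb S_{++}^{k+1}$. Then $F(Q\oplus I)=f(Q)$. A Kronecker polynomial in $Q\oplus I$ is a Kronecker polynomial in $Q$ of the same size. We may thus assume $p=k+1$ and $F=f$.

Let $u=e_0-e_1$ and $v=e_0+e_1$. Every $P\in\mathbb H_+$ satisfies $u^TPu\le v^TPv$. Consequently,
$$f(Q)\ge\frac12\log\frac{u^TQu}{v^TQv}.$$
Take $A=Q(cR,\xi)$ with $\xi=(-1,0,\dots,0)$. Then $Au=e^{cR}u$ and $Av=e^{-cR}v$, so $f(A)\ge cR$. On the other hand, $f(B_i)=0$. If $g\in\mathcal W_k$ is within $\varepsilon$ of $f$ on $\mathbb B_R$, Theorem 1 yields
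$$cR-\varepsilon\le g(A)\le\sum_i\mu_ig(B_i)\le\varepsilon.$$
Hence $\varepsilon\ge cR/2$. ∎

*Corollary 1:* Take any library of real valued jointly g-convex atoms whose arguments have size at most $k$, where $2\le k<p$. Insert Kronecker polynomials into their nondecreasing arguments and constants into the others. Add the functions of Proposition 1, and close under nondecreasing convex compositions, suprema and pointwise limits. Every resulting function differs from $F$ by at least $cR/2$ in the supremum norm on $\mathbb B_R$, for all $R\ge R_0$.

*Proof:* All these functions belong to $\mathcal W_k$. ∎

Every finite library meets the size assumption for some $k$. Nothing is gained by also allowing Kronecker products of $Q^{\pm1}$ in the non-monotone arguments, as [1, Lemma 3] does. Such products have size at least $p$ and do not fit.

## V. G-CONVEX REGULARIZATION

Section VI of [1] proposes g-convex penalties as a means of imposing prior knowledge. Theorem 1 identifies a g-convex prior that no penalty of deficient width can single out.

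*Theorem 3:* Let $p=k+1\ge3$. Every $h\in\mathcal W_{p-1}$ satisfies $\sup_{\mathbb H}h=\sup_{\mathbb H_+}h$. In particular, a nonnegative penalty in $\mathcal W_{p-1}$ that vanishes on $\mathbb H_+$ vanishes on all of $\mathbb H$.

*Proof:* Given $A\in\mathbb H$, apply (10) with $R$ sufficiently large. ∎

The difficulty lies entirely in the sign constraint $Q_{01}\ge0$. The model $\mathbb H$ itself is the zero set of the width one penalty
$$\operatorname{vec}(J)^T\big(Q\otimes Q+Q^{-1}\otimes Q^{-1}\big)\operatorname{vec}(J)-2p=\sum_i(\nu_i-\nu_i^{-1})^2,$$
where the $\nu_i$ are the eigenvalues of $Q^{1/2}JQ^{1/2}$. Indeed, the sum vanishes exactly when $JQJ=Q^{-1}$, which means that $\log Q$ has the form $tX_\xi$.

## VI. DISCUSSION

With positive scalars, one atom approximates all g-convex functions. With $p\times p$ matrices and $p\ge3$, even the g-convex functions of all smaller matrices do not suffice when their arguments are Kronecker polynomials. Each additional unit of width from two to $p$ enlarges the class.

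The result has three limits. First, the linear maps in (3) are those of [1, Lemma 2]. The more general positive maps of [2] are covered only where they can be absorbed into $\phi$. Second, auxiliary variables may be minimized out inside $\phi$, but we do not treat auxiliary matrices, or outputs of matrix valued atoms, that enter Kronecker products with $Q$ itself. Third, the bound concerns large $R$, and a compactness step leaves $c$ and $R_0$ uncomputed.

## APPENDIX

We prove Lemma 1. If $D=0$, both sides of (9) vanish. So let $\rho$ be a component of degree $D\ge1$ on a space $W$. Let $H$ have $m\le k$ orthonormal rows, and put
$$M(R,\xi)=He^{R\widehat X_\xi}H^T.$$
Let $\Pi_\xi$ be the orthogonal projection onto the eigenspace of $\widehat X_\xi$ with eigenvalue $D$. We drop the subscript when $\xi$ is the first coordinate vector. All spectral projections of $\widehat X_\xi$ are polynomials in $\xi$.

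### A. Preliminaries

Regard $SO(k)$ as the subgroup of $\mathcal G$ fixing $e_0$. We use the following standard facts [11].

**(a)** The map $Y\mapsto XY-YX$ on the Lie algebra of $\mathcal G$ is diagonalizable with eigenvalues $-1,0,1$. Thus every $\widehat Y$ shifts the eigenvalues of $\widehat X$ by at most one. The same holds for each $\widehat X_\xi$.

**(b)** Every $U\in\mathcal G$ has an Iwasawa decomposition $U=e^Ye^{sX}O$. Here $O\in SO(k)$, $s$ depends continuously on $U$, and $\widehat Y$ lowers the eigenvalues of $\widehat X$. Hence $\Pi\rho(U)=e^{sD}\Pi\rho(O)$.

**(c)** Conjugating $SO(k+1)$ by $\operatorname{diag}\{\mathrm i,1,\dots,1\}$ gives a compact group $\mathcal U$ with the same complexified Lie algebra as $\mathcal G$. It acts unitarily on $W\otimes\mathbb C$. Its elements are $O_1e^{\mathrm i\theta X}O_2$, with $O_1,O_2\in SO(k)$ and $0\le\theta\le\pi$.

**(d)** The unit generator of a plane rotation is conjugate in $\mathcal U$ to $\mathrm iX$. It therefore acts with integer frequencies in $[-D,D]$, and $\|\widehat Y\|\le CD\|Y\|$ on the Lie algebra of $SO(k)$. The space $W\otimes\mathbb C$ has at most two irreducible summands, and their highest weights have entries bounded by $D$. Weyl's dimension formula gives $\dim W\le e^{CD}$. There are finitely many components of each degree up to equivalence. By polar decomposition of an intertwiner, equivalent components are orthogonally equivalent.

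We also use this consequence of Cartan's minimum modulus theorem [12, Ch. I, Theorem 11].

**(e)** Let $L\ge1$. Suppose that $q$ is entire, $|q|\le e^L$ on $|z|\le25$, and $|q(z_0)|\ge e^{-L}$ for some $|z_0|\le2$. Then $|q|\ge e^{-CL}$ on $|z|\le2$, outside discs of total diameter less than $1/2$. In particular, this bound holds at some point of $[0,1]$ and on some full circle $|z|=r$ with $1\le r\le2$.

*Lemma 2:* For every unit $w\in W$ there is $O\in SO(k)$ with $\|\Pi\rho(O)w\|\ge e^{-CD}$. Consequently, $\Pi_\xi w\ne0$ for almost every $\xi$.

*Proof:* Average $\rho(U)^*\Pi\rho(U)$ over $\mathcal U$. The real part of the average is symmetric and commutes with $\rho$, so it is a multiple of $I$. Its trace is at least one. Hence some $U=O_1e^{\mathrm i\theta X}O_2$ has $\|\Pi\rho(U)w\|^2\ge1/\dim W$.

For a suitable complex unit vector $a$, the entire function
$$q(z)=a^*\Pi\rho(O_1)e^{\pi z\widehat X/2}\rho(O_2)w$$
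satisfies (e) with $L=CD$ and $z_0=2\mathrm i\theta/\pi$. Thus $|q(z)|\ge e^{-CD}$ for some $z\in[0,1]$. The matrix $O_1e^{\pi zX/2}O_2$ lies in a fixed compact subset of $\mathcal G$, so (b) gives the first claim.

The function $\|\Pi_\xi w\|^2$ is therefore a nonzero real analytic function on the sphere. This gives the second claim. ∎

### B. Absence of Decaying Directions

The next lemma is the source of the exact threshold $m\le k$. Its differentiation step is the usual transversality argument for a moving filtration.

*Lemma 3:* Let $P_\xi$ project onto the eigenspaces of $\widehat X_\xi$ with nonnegative eigenvalues. Then $HP_\xi H^T\succ0$ for almost every $\xi$.

*Proof:* Otherwise, by analyticity, this matrix is singular for every $\xi$. By Lemma 2, there is an open set on which its rank is constant and $T_\xi=H\Pi_\xi H^T$ is nonzero. On a smaller open set, choose a smooth unit vector $u(\xi)$ in the kernel of $HP_\xi H^T$. Then $w(\xi)=H^Tu(\xi)$ lies in the negative spectral subspace of $\widehat X_\xi$.

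The map $u$ is injective. Indeed, suppose that $w(\xi)=w(\eta)=w$ with $\xi\ne\eta$. The function $w^T\rho(Q)w$ is g-convex by [1, Lemmas 1 and 3], and it tends to zero at both $Q(t,\xi)$ and $Q(t,\eta)$ as $t\to\infty$. The geodesic between these matrices contains the point whose vector in (7) is proportional to
$$\big(1,\ \tanh(t/2)(\xi+\eta)/2\big).$$
Since $\|\xi+\eta\|<2$, these points stay in a compact subset of $\mathbb H$. The function has a positive minimum there, which contradicts g-convexity.

By the constant rank theorem, a smooth injection is an immersion at some point $\xi$. At that point, $u$ and its $k-1$ partial derivatives are linearly independent, because $u$ has unit length.

Now differentiate along a great circle $e^{\theta Y}\xi$. The vector $e^{-\theta\widehat Y}w(e^{\theta Y}\xi)$ stays in the negative subspace of $\widehat X_\xi$. So does its derivative $w'-\widehat Yw$. By (a) and the integrality of the eigenvalues, $w'$ involves only nonpositive eigenvalues. Thus $\Pi_\xi w'=0$ and $T_\xi u'=0$. Also $T_\xi u=0$.

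The nonzero $m\times m$ matrix $T_\xi$ therefore has a kernel of dimension at least $k$. This is impossible for $m\le k$. ∎

### C. A Wronskian Estimate

*Lemma 4:* Let $m\le k$ and $L\ge1$. Let $q_1,\dots,q_m$ be entire and bounded by $e^L$ on $|z|\le26$. Suppose that $\max_{[0,1]}|\sum_iu_iq_i|\ge e^{-L}$ for every complex unit vector $u$. Then their Wronskian has modulus at least $e^{-CL}$ at some point of $[0,1]$.

*Proof:* Cauchy's estimate bounds all derivatives of order at most $m$ by $e^{CL}$ on $|z|\le25$. Let $\Delta_j$ be the Wronskian of $q_1,\dots,q_j$. The conclusion holds for $\Delta_1$ by assumption. Suppose that it holds for $\Delta_j$.

By (e), $|\Delta_j|\ge e^{-CL}$ on a circle $\Gamma=\{|z|=r\}$ with $1\le r\le2$. Near $\Gamma$, define $\alpha_1(z),\dots,\alpha_j(z)$ by
$$q_{j+1}^{(l)}=\sum_{i\le j}\alpha_iq_i^{(l)},\qquad l=0,\dots,j-1.$$
Differentiation shows that $\sum_i\alpha_i'q_i^{(l)}$ is zero for $l<j-1$ and equals $\Delta_{j+1}/\Delta_j$ for $l=j-1$. By Cramer's rule, $|\alpha_i'|\le e^{CL}\max_\Gamma|\Delta_{j+1}|$ on $\Gamma$.

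Fix $z_1\in\Gamma$ and integrate along the circle. This gives
$$\Big|q_{j+1}(z)-\sum_{i\le j}\alpha_i(z_1)q_i(z)\Big|\le e^{CL}\max_\Gamma|\Delta_{j+1}|$$
on $\Gamma$, and hence on $[0,1]$ by the maximum principle. The coefficient vector on the left has norm at least one. Thus $\max_\Gamma|\Delta_{j+1}|\ge e^{-CL}$, and (e) completes the induction. ∎

### D. Proof of Lemma 1

Let $\mathbb E$ denote the uniform average over the hemisphere $\xi_1\ge0$. We first find $c'>0$ and a threshold for $R$, both depending only on $k$, beyond which
$$\mathbb E\log M(R,\xi)\succeq c'RD\,I. \tag{15}$$

*Low degrees, $D<k^2$.* By (1), $M(\tau R,\xi)\preceq M(R,\xi)^\tau$ for $0<\tau<1$. Hence $R^{-1}\log M(R,\xi)$ is nondecreasing in $R$. It is bounded below by $-DI$.

Let $E_\xi$ be the orthogonal projection onto the range of $T_\xi=H\Pi_\xi H^T$. By Lemma 3, for almost every $\xi$ there is $\varepsilon>0$, independent of $R$, such that
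$$M(R,\xi)\succeq HP_\xi H^T+(e^R-1)T_\xi\succeq\varepsilon\big(I+(e^R-1)E_\xi\big).$$
Therefore $\lim_{R\to\infty}R^{-1}\log M(R,\xi)\succeq E_\xi$. For each unit $u$, Lemma 2 gives $u^TE_\xi u>0$ almost everywhere. By monotone convergence,
$$R^{-1}u^T\big[\mathbb E\log M(R,\xi)\big]u$$
is positive for large $R$.

This expression is continuous on the compact set of pairs $(H,u)$ and nondecreasing in $R$. A finite subcover gives a single threshold and a single positive lower bound. By (d), only finitely many $\rho$ and $m$ occur. This proves (15) for low degrees.

*High degrees, $D\ge k^2$.* Consider the vectors $H\rho(O)^T\Pi a\in\mathbb R^m$, where $O\in SO(k)$ and $a\in W$ is a unit vector. They have norm at most one. By Lemma 2, every unit vector of $\mathbb R^m$ has inner product at least $e^{-CD}$ with one of them. We can therefore choose $(O_j,a_j)$ for $j=1,\dots,m$ so that each resulting vector $v_j$ has distance at least $e^{-CD}$ from the span of its predecessors. The determinant of $[v_1,\dots,v_m]$ in absolute value, and hence its smallest singular value, is at least $e^{-CD}$.

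Write $O_j=e^{Y_j}$ with $Y_j$ skew symmetric and $\|Y_j\|\le\pi$. Let $\ell_j$ be the Lagrange polynomials for the nodes $j/m$, and set
$$O(s)=\prod_je^{\ell_j(s)Y_j},\qquad a(s)=\sum_j\ell_j(s)a_j,\qquad q(s)=H\rho(O(s))^T\Pi a(s).$$
The function $q$ extends to an entire function. By (d), it is bounded by $e^{CD}$ on $|s|\le26$. Also $q(j/m)=v_j$. Lemma 4 provides $s\in[0,1]$ with
$$\big|\det[q(s),q'(s),\dots,q^{(m-1)}(s)]\big|\ge e^{-CD}. \tag{16}$$

We have $\frac{d}{ds}\rho(O(s))=\widehat{Y(s)}\rho(O(s))$, where $Y=O'O^{-1}$ and its first $m$ derivatives are bounded by $C$ on $[0,1]$. By (a) and (d), for $l<m$,
$$q^{(l)}(s)=H\rho(O(s))^Tb_l,$$
where $\|b_l\|\le CD^l$ and $b_l$ involves only eigenvalues of $\widehat X$ that are at least $D-l$.

Choose $\xi$ with $X_\xi=O(s)^TXO(s)$. For every $u\in\mathbb R^m$, the Cauchy–Schwarz inequality gives
$$\big(u^Tq^{(l)}(s)\big)^2\le\big(b_l^Te^{-R\widehat X}b_l\big)\,u^TM(R,\xi)u\le e^{CD-R(D-l)}\,u^TM(R,\xi)u.$$
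Thus $M(R,\xi)\succeq e^{R(D-l)-CD}q^{(l)}(s)q^{(l)}(s)^T$. Average over $l=0,\dots,m-1$, take determinants and use (16). We obtain
$$\max_\xi\log|M(R,\xi)|\ge R(mD-m^2/2)-CD. \tag{17}$$

It remains to replace the maximum by an average. By (d), on each great circle $|M(R,\xi)|$ is a positive trigonometric polynomial of degree at most $2mD$. Any positive trigonometric polynomial $T$ of degree at most $n$ satisfies
$$\frac1{2\pi}\int_0^{2\pi}\log\frac{\max T}{T(\theta)}\,d\theta\le2n\log2,$$
by factoring it and applying Jensen's formula to each linear factor.

Use polar coordinates about a maximizer in (17). The polar angle has bounded density, and the logarithm of the ratio is nonnegative. Its average is therefore at most $CD$ over the sphere, and at most twice that over the hemisphere. So (17) holds with $\mathbb E$ in place of the maximum.

All eigenvalues of $M(R,\xi)$ are at most $e^{RD}$. It follows that
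$$\mathbb E\log\lambda_{\min}\big(M(R,\xi)\big)\ge R(D-m^2/2)-CD\ge(R/2-C)D.$$
This proves (15) for high degrees once $R\ge4C$.

*Discretization.* Partition the hemisphere, up to a null set, into finitely many cells of positive measure. Choose them so small that the matrices $Q(R,\xi)$ from any one cell are within distance one of each other. Pick $\xi_i$ in the $i$th cell, let $\mu_i$ be its probability, and put $B_i=Q(R,\xi_i)\in\mathbb H_+\cap\mathbb B_R$. These choices do not depend on $\rho$ or $H$.

By (8) and the operator monotonicity of the logarithm, $\log M(R,\xi_i)\succeq\log M(R,\xi)-DI$ throughout the cell. By (15), the left side of (9) is at least $(c'R-1)DI$. Taking $c=\min\{1,c'/2\}$ and enlarging $R_0$ completes the proof. ∎

## REFERENCES

[1] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6182–6189, 2012.

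[2] S. Sra and R. Hosseini, "Conic geometric optimization on the manifold of positive definite matrices," *SIAM J. Optim.*, vol. 25, no. 1, pp. 713–739, 2015. Numbering follows arXiv:1312.1039.

[3] A. Cheng, V. Dixit, and M. Weber, "Disciplined geodesically convex programming," arXiv:2407.05261, 2024.

[4] G. C. Calafiore, S. Gaubert, and C. Possieri, "Log-sum-exp neural networks and posynomial models for convex and log-log-convex data," arXiv:1806.07850, 2018.

[5] L. Dümbgen and D. E. Tyler, "Geodesic convexity and regularized scatter estimators," arXiv:1607.05455, 2016.

[6] J.-J. Loeb, "Action d'une forme réelle d'un groupe de Lie complexe sur les fonctions plurisousharmoniques," *Ann. Inst. Fourier*, vol. 35, no. 4, pp. 59–97, 1985.

[7] G. Fels, "A differential geometric characterization of invariant domains of holomorphy," *Ann. Inst. Fourier*, vol. 45, no. 5, pp. 1329–1351, 1995.

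[8] C. Criscitiello and N. Boumal, "Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles," arXiv:2111.13263, 2021.

[9] F. Hansen and G. K. Pedersen, "Jensen's operator inequality," *Bull. London Math. Soc.*, vol. 35, no. 4, pp. 553–564, 2003.

[10] O. P. Ferreira and P. R. Oliveira, "Proximal point algorithm on Riemannian manifolds," *Optimization*, vol. 51, no. 2, pp. 257–270, 2002.

[11] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed. Boston, MA: Birkhäuser, 2002.

[12] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, rev. ed. Providence, RI: Amer. Math. Soc., 1980.

[13] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.*, vol. 45, pp. 255–346, 1928.
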